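# Efficient hinging hyperplanes networks under a known regressor law: quadratic-time regressor selection and a statistical query barrier for interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

An efficient hinging hyperplanes (EHH) network is meant to show which regressors matter and which of them interact. With $n$ candidate regressors and interactions of order $r$, a direct search for either answer visits about $n^r$ neurons. This paper shows that the two questions have different complexities.

Suppose that the regressor density is known, that its one-dimensional conditional densities have bounded variation, and that the noise has constant variance and a bounded fourth moment. Then the importances $\mathbb E(\partial f/\partial x_i)^2$ of all regressors can be estimated from $O(\log n)$ independent samples in $O(n^2\log n)$ operations, for all weights and every interaction order. The hidden factors are polynomial in the number $k$ of relevant regressors, the number of offsets, the bounds on the weights, noise and density, and the inverse accuracy. For uniform regressors and known offsets, the whole network can then be learned with $n^2+k^r$ in place of $n^r$.

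In the statistical query model, the exponent 2 is optimal. The exponent $r$ returns for least-squares queries, for oblique hinges and for an unknown density. In the same model, finding a single interacting pair costs $k^{\Omega(r)}$, even for uniform regressors. The positive result extends to NARX systems observed in repeated runs from rest, given uniform white input, a known log-Lipschitz noise density and a lower bound on the importances.

## 1 Introduction

Black-box identification of a nonlinear system starts from a long list of delayed inputs and outputs, of which usually only a few drive the next output. Finding these regressors, and the groups in which they act together, is the combinatorial part of the problem. Once that structure is known, the parameters of many models follow from a convex fit.

Piecewise linear (PWL) models are attractive here because their structure can be read. The hinging hyperplanes (HH) model [2] is a sum of hinges in arbitrary directions. The adaptive hinging hyperplanes (AHH) model [3] uses minima of univariate hinges. Xu, Tao, Li, Xi, Suykens and Wang [1] arranged such minima in a directed acyclic graph, obtaining the EHH network, and used its ANOVA decomposition to report the important regressors and their interactions. Their training reaches a local optimum of a penalized least-squares cost. They leave problems with hundreds of regressors as future work.

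There is a good reason to expect an obstacle. A function of $r$ regressors can be uncorrelated with every function of fewer regressors. For binary regressors this is the noisy parity problem, which costs $n^{\Omega(r)}$ in the statistical query (SQ) model [6, 7]. Fast matrix multiplication only reduces the exponent by a constant factor [8]. The usual remedies exclude the bad instances, either by perturbing the input law [9, 10] or by requiring that interactions show through their main effects [11]. EHH networks contain pure interactions of every order, so they appear to meet the same obstacle.

We prove that they escape it for regressor selection but not for finding interactions.

1. **Importance.** For a known density with conditional densities of bounded variation, and noise of constant variance with a bounded fourth moment, all importances of every EHH or AHH model can be estimated in time nearly quadratic in $n$ (Theorem 1). No model is fitted, and the weights are arbitrary. The exponent of $n$ is the number of regressors entering one hinge, which is two whatever the interaction order.
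2. **Identification.** For uniform regressors, such noise and known offsets, the search over neurons is therefore confined to the $k$ relevant regressors (Theorem 2). In particular, the simplicial interpolant of any bounded table on $O(\log n)$ unknown regressors, with a fixed number of grid points per axis, is learned in polynomial time.
3. **Limits.** In the SQ model, regressor selection again needs about $n^r$ queries if only correlations with the output are used, if the hinges are oblique, or if the density is unknown (Theorem 3). There are also EHH networks with uniform regressors for which finding one interacting pair costs $k^{\Omega(r)}$ (Theorem 4).
4. **Feedback.** In a NARX system the regressor law depends on the unknown system. For runs started from rest, with uniform white input, a known log-Lipschitz noise density and importances bounded below, the law and the regressors can be learned together (Theorem 5).

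Squaring the output to avoid cancellation is an existing idea. The closest work is that of Andoni, Panigrahy, Valiant and Zhang [12], who use it to learn sparse polynomials under product laws. It is also used to screen quadratic models [13]. Other transformations of the output learn homogeneous ReLU networks under Gaussian inputs, at a cost exponential in the network size [14]. The gap between correlational and general queries has been characterized for fixed target functions in [15, 16], and the assumption of a known regressor law is that of model-X inference [17]. To our knowledge, no method for EHH or AHH models with arbitrary weights was known to be polynomial in both $n$ and $r$. The new ingredients are the subtraction of hinge contributions in Section 3 and the de Bruijn construction in Section 4.2.

Section 2 collects the background. Section 3 develops the estimator and the resulting training method, and Section 4 proves the lower bounds. Section 5 treats dynamic systems, and Section 6 concludes.

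*Notations.* We write $z_+=\max\{0,z\}$, $\mathbf e_i$ for the $i$-th unit vector and $\partial_i$ for $\partial/\partial x_i$. The vector $x$ without its $i$-th entry is $x_{-i}$. Norms and inner products of functions are those of $L_2$ for the law under discussion. Running times count arithmetic operations, and $C$ is an absolute constant.

## 2 Review of the EHH network and of statistical queries

### 2.1 The EHH and AHH models

After its graph is unfolded, an EHH network on $[0,1]^n$ has the form

$$f(x)=\alpha_0+\sum_{j=1}^M\alpha_j\min_{i\in S_j}(x_i-\beta_{ji})_+,\qquad \beta_{ji}\in[0,1).\tag{1}$$

The univariate hinges are its *source nodes*, and the minima are its *neurons*. An AHH model also admits source nodes $(\beta-x_i)_+$. Outside the cube, each regressor is first clipped to $[0,1]$.

A regressor is *relevant* if it occurs in a neuron with nonzero weight. Throughout, there are at most $k$ relevant regressors and at most $q$ source nodes per regressor. The interaction order $\max_j|S_j|$ is at most $r$, and $\sum_{j\ge0}|\alpha_j|\le V$ with $V\ge1$. Hence $|f|\le V$ and $|\partial_if|\le V$.

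The *importance* of $x_i$ is the derivative-based sensitivity measure [18]

$$I_i=\mathbb E\,(\partial_if(x))^2 .$$

For a density that is positive on the cube, $I_i=0$ exactly when $f$ does not depend on $x_i$.

### 2.2 Simplicial interpolation

The following form of the simplicial representation [4, 1] will supply our examples.

**Lemma 1.** *Let $|S|=r$ and $\Phi:\{0,\dots,q\}^S\to\mathbb R$. Then*

$$F(x)=\int_0^1\Phi\big((\lfloor qx_i+\theta\rfloor)_{i\in S}\big)\,d\theta\tag{2}$$

*is an EHH network with fewer than $(q+1)^r$ neurons. Its offsets are multiples of $1/q$, and its absolute weights sum to at most $2q(2q+2)^r\max|\Phi|$.*

*Suppose that $\Phi(w)=G(\sum_iw_i)$. Write $qx_i=v_i+\rho_i$ with $v_i=\lfloor qx_i\rfloor$, let $t=\sum_{i\in S}v_i$, and order the fractional parts on $S$ as $\rho_{(1)}\ge\dots\ge\rho_{(r)}$. Then*

$$F(x)=G(t)+\sum_{a=1}^r\rho_{(a)}\big(G(t+a)-G(t+a-1)\big).\tag{3}$$

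*Proof.* Successive differences expand $\Phi(w)$ in the $(q+1)^r$ functions $\prod_{i\in J}1\{w_i\ge c_i\}$, where $J\subseteq S$ and $1\le c_i\le q$. The coefficients are at most $2^r\max|\Phi|$ in absolute value. For $J\ne\emptyset$, the integral (2) of such a function equals

$$q\min_{i\in J}\Big(x_i-\frac{c_i-1}q\Big)_+-q\min_{i\in J}\Big(x_i-\frac{c_i}q\Big)_+ ,$$

and the second term vanishes on the cube if some $c_i=q$. This proves the first claim. For (3), the set of $\theta$ on which $\sum_i\lfloor qx_i+\theta\rfloor\ge t+a$ has length $\rho_{(a)}$. ∎

### 2.3 Statistical queries

An SQ algorithm with tolerance $\tau$ adaptively submits functions $\phi(x,y)\in[-1,1]$ and receives $\mathbb E\phi(x,y)$ with an arbitrary error of at most $\tau$ [6]. A *correlational* algorithm instead asks for $\mathbb E[y\,g(x)]$ with $\|g\|\le1$. This idealizes least-squares and Lasso training, including that of [1], which compare models only through the correlations of the output with their neurons. Our lower bounds use the following standard argument [7, 19].

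**Lemma 2.** *Let the instance be random. Suppose that a fixed rule assigns to each query an answer that is within tolerance with probability at least $1-\gamma$. Then an algorithm making $Q$ queries can be answered so that, with probability at least $1-Q\gamma$, its output equals a random variable independent of the instance.*

*Proof.* Answer by the rule whenever this is allowed. The run in which all answers follow the rule is independent of the instance. The actual run departs from it with probability at most $Q\gamma$. ∎

## 3 Importance of the regressors

### 3.1 Hinge order

Let $\mathcal A_i$ be the set of vectors $a\in\{0,\pm1\}^n$ with $a_i=1$ and at most $s$ nonzero entries. It has at most $(2n)^{s-1}$ elements.

**Definition 1.** A continuous function $f$ on $[0,1]^n$ or $\mathbb R^n$ has *hinge order $s$ with $K$ hinges per regressor* if the following holds for each $i$. There are at most $K$ hyperplanes $a^Tx=b$, with $a\in\mathcal A_i$ and $|b|\le s$, such that $f$ is affine on every segment parallel to $\mathbf e_i$ that meets none of them.

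**Lemma 3.** *Every EHH or AHH model has hinge order 2 with $K=6kq^2$.*

*Proof.* A neuron is the positive part of a minimum of terms $\pm(x_j-\beta)$. As $x_i$ moves, its slope can change only where $x_i\in\{0,1\}$, where a term in $x_i$ vanishes, or where such a term ties with another term. A tie with a term in $x_j$ lies on one of at most three hyperplanes, according as $x_j$ is unclipped, clipped to 0 or clipped to 1. Those that can change the slope have the form $x_i\pm x_j=b$ or $x_i=b$ with $|b|\le2$. The total is at most $2+q+3kq^2$. ∎

**Assumption 1.** The data are independent copies of $(x,y)$ with $y=f(x)+e$. For known $s$ and $K,L,\omega\ge1$:

- **(i)** $f$ has hinge order $s$ with $K$ hinges per regressor, $|f|\le1$ and $|\partial_if|\le L$.
- **(ii)** $\mathbb E[e\mid x]=0$, $\mathbb E[e^2\mid x]$ is constant, and $\mathbb E[e^4\mid x]\le1$.
- **(iii)** $x$ has a known density $p$. For every $i$ and $x_{-i}$, the conditional density of $x_i$ has total variation at most $\omega$ on $\mathbb R$.

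The bounds by 1 are obtained by scaling $y$. The positions of the hinges and the noise variance are unknown. Condition (iii) holds for the uniform law with $\omega=2$. It also holds for every nondegenerate Gaussian law, with $\omega$ determined by the smallest conditional variance. It implies that the conditional densities are at most $\omega/2$.

### 3.2 The estimator

On a short segment that crosses no hinge, $f^2$ is a parabola with leading coefficient $(\partial_if)^2$. This coefficient is nonnegative, so it cannot cancel when the other regressors are averaged out. Segments that cross a hinge contribute terms of either sign. These segments lie in a few thin slabs, each defined by at most $s$ regressors, so their contribution can be located and subtracted.

Given an accuracy $\varepsilon\in(0,1)$, set

$$\Gamma=L\omega(L+K\omega),\qquad h=\frac{\varepsilon}{34K\Gamma}.$$

Let $\xi$ be uniform on $[-1,1]$ and independent of the data, and let $\psi(\xi)=\frac{15}4(3\xi^2-1)$. Then

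$$\mathbb E\psi=\mathbb E\xi\psi=0,\qquad \mathbb E\xi^2\psi=1,\qquad \mathbb E\psi^2=\tfrac{45}4,\qquad|\psi|\le\tfrac{15}2.\tag{4}$$

Fix $i$. Let $\mathcal G$ be the set of points $x$ with $p(x+z\mathbf e_i)\ge p(x)/2>0$ for all $|z|\le h$. From one sample form

$$x'=x-h\xi\mathbf e_i,\qquad W=1_{\mathcal G}(x')\frac{p(x')}{p(x)},\qquad Z=h^{-2}\psi(\xi)\,W\,y^2.\tag{5}$$

By construction $0\le W\le2$. For uniform regressors, $W=1\{h\le x_i'\le1-h\}$. The density is used only to evaluate $W$.

A *slab* is a set $\Sigma=\{x:\ lh\le a^Tx<(l+1)h\}$, where $a\in\mathcal A_i$, $l\in\mathbb Z$, and $[lh,(l+1)h)$ meets $[-s-h,s+h]$.

Expectations are estimated by the median of means [21]. For a variable with variance at most $v$, this has error at most $\eta$ with probability $1-\delta$ from $C(1+v/\eta^2)\log(2/\delta)$ samples.

> **Algorithm 1. Importance of the regressors.**
>
> **Input:** the samples, the density and $\varepsilon$. **Output:** $\hat I_1,\dots,\hat I_n$.
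>
> For $i=1,\dots,n$:
>
> 1. Form (5) for every sample.
> 2. Compute median-of-means estimates $\hat T_0$ of $\mathbb EZ$ and $\hat T_\Sigma$ of $\mathbb E[Z1_\Sigma(x')]$, for every slab $\Sigma$.
> 3. Set $\hat I_i=\hat T_0-\sum_{\Sigma:\,|\hat T_\Sigma|>7\Gamma h}\hat T_\Sigma$.

### 3.3 Accuracy of the estimator

For $x\in\mathcal G$ define

$$A(x)=h^{-2}\,\mathbb E_\xi\big[\psi(\xi)f(x+h\xi\mathbf e_i)^2\big],$$

and put $A=0$ outside $\mathcal G$. Call a slab with normal $a$ *critical* if it meets $\{|a^Tx-b|\le h\}$ for a hinge $a^Tx=b$ with the same normal. There are at most $3K$ critical slabs.

**Lemma 4.** *For every bounded measurable $H$, we have $\mathbb E[ZH(x')]=\mathbb E[A(x)H(x)]$. Moreover $|A|\le4L/h$, and $A=(\partial_if)^2$ at every point of $\mathcal G$ outside the critical slabs.*

*Proof.* We have $\mathbb E[y^2\mid x]=f(x)^2+\sigma^2$ for a constant $\sigma^2$. For fixed $\xi$, change variables from $x$ to $x'$. Since $x'\in\mathcal G$ implies $p(x)>0$,

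$$\mathbb E[ZH(x')]=h^{-2}\int_{\mathcal G}p(x')H(x')\,\mathbb E_\xi\Big[\psi(\xi)\big(f(x'+h\xi\mathbf e_i)^2+\sigma^2\big)\Big]dx'.$$

The term $\sigma^2$ disappears by (4), which proves the identity.

Next, $|f(x+h\xi\mathbf e_i)^2-f(x)^2|\le2Lh|\xi|$ and $\mathbb E|\xi\psi|\le(\frac13\cdot\frac{45}4)^{1/2}<2$. This gives $|A|\le4L/h$. Outside the critical slabs, $f(x+h\xi\mathbf e_i)=f(x)+h\xi\,\partial_if(x)$, and (4) gives the last claim. ∎

Write $T_0=\mathbb EA$ and $T_\Sigma=\mathbb E[A1_\Sigma]$. By Lemma 4, these are the quantities estimated in Step 2.

**Lemma 5.** *Every noncritical slab satisfies $|T_\Sigma|\le6\Gamma h$, and*

$$\Big|I_i-T_0+\sum_{\Sigma\ \mathrm{critical}}T_\Sigma\Big|\le9K\Gamma h.\tag{6}$$

*Proof.* We first show that, for distinct slabs $\Sigma$ and $\Sigma'$,

$$\mathbb P(\mathcal G^c)\le4h\omega,\qquad\mathbb P(\Sigma)\le\frac{h\omega}2,\qquad\mathbb P(\Sigma\cap\Sigma')\le\frac{h^2\omega^2}2.\tag{7}$$

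Condition on $x_{-i}$. At a point outside $\mathcal G$, the conditional density is at most twice its variation on $[x_i-h,x_i+h]$. The integral of this variation over $x_i$ is at most $2h\omega$, which gives the first bound. A slab confines $x_i$ to an interval of length $h$, which gives the second bound, also conditionally on $x_{-i}$.

For the third bound, slabs with the same normal are disjoint. If the normals $a,a'$ differ, then on $\Sigma\cap\Sigma'$ the value $(a-a')^Tx$ lies in a fixed interval of length $2h$. Some entry of $a-a'$ has absolute value at least 1, so this event has probability at most $h\omega$. It depends only on $x_{-i}$, because $a_i=a_i'$. Multiplying by the conditional probability of $\Sigma$ proves (7).

Split a noncritical slab into its parts outside and inside the critical slabs. Lemma 4 and (7) give

$$|T_\Sigma|\le L^2\frac{h\omega}2+\frac{4L}h\cdot3K\cdot\frac{h^2\omega^2}2\le6\Gamma h .$$

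Let $J(x)$ count the critical slabs containing $x$. Since $1\{J=0\}=1-J+(J-1)_+$ and $(J-1)_+\le\binom J2$,

$$\Big|\mathbb E[A1\{J=0\}]-T_0+\sum_{\Sigma\ \mathrm{critical}}T_\Sigma\Big|\le\frac{4L}h\binom{3K}2\frac{h^2\omega^2}2\le9LK^2\omega^2h.$$

Also $A=(\partial_if)^2$ on $\mathcal G\cap\{J=0\}$, so

$$\big|I_i-\mathbb E[A1\{J=0\}]\big|\le L^2\Big(4h\omega+\frac{3Kh\omega}2\Big)\le6KL^2\omega h.$$

Adding the last two bounds proves (6). ∎

**Theorem 1.** *Let Assumption 1 hold and let $\varepsilon,\delta\in(0,1)$. From*

$$N=\Big\lceil Cs\,(K\Gamma)^4\varepsilon^{-6}\log\frac{2nK\Gamma}{\varepsilon\delta}\Big\rceil$$

*samples, Algorithm 1 returns estimates with $\max_i|\hat I_i-I_i|\le\varepsilon$, with probability at least $1-\delta$. It uses $O(s(2n)^sN)$ operations and $nN$ evaluations of $W$.*

*The same holds if, for each $i$, $W$ is replaced by a fixed function $\hat W(x,\xi)\in[0,2]$ with*

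$$\mathbb E|\hat W-W|\le\Gamma h^3/30.\tag{8}$$

*Proof.* Since $\mathbb E[y^2\mid x]\le2$ and $|\psi|\le15/2$, replacing $W$ by $\hat W$ changes each expectation in Step 2 by at most $\Gamma h/2$. Since $\mathbb E[y^4\mid x]\le16$, with either weight we have

$$\mathbb EZ^2\le720h^{-4},\qquad\mathbb E[Z^21_\Sigma(x')]\le360\,\omega h^{-3}.$$

The second bound uses $\mathbb P(x'\in\Sigma\mid\xi)\le h\omega/2$.

We ask for sampling errors of at most $K\Gamma h/2$ in $\hat T_0$ and $\Gamma h/2$ in each $\hat T_\Sigma$. The ratios of variance to squared error are $O(K^4\Gamma^4\varepsilon^{-6})$ and $O(\omega K^5\Gamma^3\varepsilon^{-5})$. The first dominates, because $\Gamma\ge K\omega$. There are $O(s(2n)^s/h)$ estimates in all. By a union bound, with probability at least $1-\delta$,

$$|\hat T_0-T_0|\le K\Gamma h,\qquad|\hat T_\Sigma-T_\Sigma|\le\Gamma h$$

for all $i$ and $\Sigma$.

On this event, Lemma 5 shows that no noncritical slab passes the threshold in Step 3. A critical slab that passes contributes an error of at most $\Gamma h$. One that does not pass has $|T_\Sigma|\le8\Gamma h$. With (6),

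$$|\hat I_i-I_i|\le9K\Gamma h+K\Gamma h+3K\cdot8\Gamma h=\varepsilon .$$

For each $i$ and $a\in\mathcal A_i$, a sample falls in at most one slab, which is found in $O(s)$ operations. This gives the running time. ∎

**Remark 1.** For an EHH or AHH model with $\mathbb E[e^4\mid x]\le V^4$, apply Theorem 1 to $y/V$ with $s=2$, $L=1$ and $K=6kq^2$. Neither the interaction order nor the number of neurons appears in the bounds. Definition 1 also covers MARS models [5], with $s=1$.

### 3.4 Training after selection

We need a standard fact about regression under an $\ell_1$ constraint.

**Lemma 6.** *Let $g_1,\dots,g_P$ take values in $[0,1]$, let $f=\mathbb E[y\mid x]$, and let $\mathbb Ey^2\le2V^2$. From $\mathrm{poly}(V/\eta)\log(2P/\delta)$ independent samples, in $P\,\mathrm{poly}(V/\eta)\log(2P/\delta)$ operations, one can find $\hat\alpha$ with $\|\hat\alpha\|_1\le V$ and $\mathrm{poly}(V/\eta)$ nonzero entries such that, with probability at least $1-\delta$,*

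$$\Big\|f-\sum_j\hat\alpha_jg_j\Big\|^2\le\min_{\|\alpha\|_1\le V}\Big\|f-\sum_j\alpha_jg_j\Big\|^2+\eta^2 .$$

*Proof.* Estimate each $\mathbb Eg_jg_l$ by its sample mean and each $\mathbb Eyg_j$ by the median of means, all within $\eta^2/(12V^2)$. The resulting convex quadratic differs from $\|f-\sum_j\alpha_jg_j\|^2-\|f\|^2$ by at most $\eta^2/4$ on the constraint set. The Frank–Wolfe method [22] minimizes it within $\eta^2/2$ in $O(V^2/\eta^2)$ steps, each adding at most one nonzero entry. ∎

The number of neurons of order at most $r$ on $k$ given regressors, counting the constant, is at most

$$P_k=\min\{(kq+1)^r,\ (q+1)^k\}.$$

**Theorem 2.** *Let $x$ be uniform on $[0,1]^n$. Let $f$ be any EHH network whose bounds $k,r,V$ and $q$ candidate offsets per regressor are known. Let the noise satisfy Assumption 1(ii) with fourth moment at most $V^4$. There is a polynomial $\Pi$ in $k,q,V,1/\varepsilon$ such that, from $\Pi\log(2n/\delta)$ independent samples and in*

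$$(n^2+P_k)\,\Pi\log(2n/\delta)$$

*operations, one obtains an EHH network $\hat f$ with $\|\hat f-f\|\le\varepsilon$, with probability at least $1-\delta$.*

*Proof.* Use Theorem 1 to estimate all importances within $\varepsilon_1=\varepsilon^2/k$, and let $R=\{i:\hat I_i>\varepsilon_1\}$. Then $R$ contains only relevant regressors, and $I_i\le2\varepsilon_1$ outside $R$. Let $f_R=\mathbb E[f\mid x_i,\ i\in R]$. The Efron–Stein inequality and the Poincaré inequality on $[0,1]$ give

$$\|f-f_R\|^2\le\pi^{-2}\sum_{i\notin R}I_i\le\varepsilon^2/4 .$$

When the regressors outside $R$ are fixed, a neuron becomes either a constant in $[0,1]$ or $\min\{g,c\}=g-(g-c)_+$, where $g$ is a neuron on $R$ and $c\in[0,1]$. The function $(g-c)_+$ is zero or a neuron with shifted offsets. Round $c$ down to a multiple of $\Delta=\varepsilon/(4V)$, and average over the fixed regressors.

This shows that $f_R$ is within $\varepsilon/4$ of a combination of the constant and the functions $(g-j\Delta)_+$, with absolute weights summing to at most $2V$. There are at most $P_k(1+1/\Delta)$ such functions. Lemma 6, with $2V$ in place of $V$ and $\eta=\varepsilon/2$, gives a squared error of at most $(3\varepsilon/4)^2+\varepsilon^2/4<\varepsilon^2$. ∎

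**Remark 2.** Take $q$ fixed, $k=O(\log n)$ and any bounded table $\Phi$ on $k$ unknown regressors. By Lemma 1, both $V$ and $P_k$ are polynomial in $n$, so the interpolant (2) is learned from noisy samples in polynomial time. The same tables read as step functions include the parities, which cost $n^{\Omega(\log n)}$ in the SQ model.

## 4 Complexity analysis

In this section the noise is standard normal and independent of $x$. Relative to a standard normal $y$, the conditional density of the output is

$$\exp\big(yf-f^2/2\big)=\sum_{j\ge0}\frac{f^j\,\mathrm{He}_j(y)}{j!},\tag{9}$$

where the Hermite polynomials $\mathrm{He}_j$ are orthogonal and $\|\mathrm{He}_j\|^2=j!$. The square of (9) has mean $\exp(f^2)$ over $y$.

### 4.1 Limits of regressor selection

**Theorem 3.** *Let $S$ be a uniformly random set of $r\ge2$ regressors, and let $0<\tau\le1$. In each case below, an algorithm making $Q$ queries of tolerance $\tau$ can be answered so that it names an element of $S$ with probability at most*

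$$\frac rn+\frac{cQ}{\tau^2\binom nr}.$$

- **(a) Least squares.** *The queries are correlational, $x$ is uniform and $c=1$. The target is an EHH network on $S$ with $q=2$, $|f|\le1$, $L=4$ and $I_i=16$ for $i\in S$.*
- **(b) Oblique hinges.** *The queries are arbitrary, $x$ is uniform and $c=2$. The target is an HH model on $S$ of hinge order $r$, with $K\le2r+1$, $L=1$ and $I_i=1$ for $i\in S$. For $r=2$ it is an EHH network.*
- **(c) Unknown density.** *The queries are arbitrary, $q!\ge8/\tau^2$ and $c=11q$. The density depends on $S$, is not given to the algorithm, and has $\omega\le8q$. The target is an EHH network on $S$ with $2q$ offsets per regressor, $|f|\le1$ and $L\le2q$, and one of its regressors has importance 4.*

*Proof.* An output independent of $S$ belongs to $S$ with probability $r/n$. By Lemma 2, it suffices to give an answer rule that fails, for each query, on at most $c/\tau^2$ sets $S$.

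(a) Let $f_S$ be (3) with $q=2$ and $G(t)=(-1)^t$. Its slopes on $S$ are $\pm4$. Changing $v_i$ for any $i\in S$ reverses its sign, so the functions $f_S$ are orthogonal. Their norms are at most 1. By Bessel's inequality, the answer 0 fails on at most $\tau^{-2}$ sets.

(b) Let $f_S(x)=\operatorname{dist}(a^Tx,\mathbb Z)$, where $a$ has alternating entries $\pm1$ on $S$ and zeros elsewhere. For $r=2$, the function $1-4f_S$ is the network in (a).

Let $\ell_S$ be the density (9). Averaging $\ell_S$ over any one $x_i$ with $i\in S$ makes $a^Tx$ uniform modulo 1. The result is a density $\ell_0(y)$ that does not depend on $S$. The functions $\ell_S-\ell_0$ are therefore orthogonal, with squared norms at most $\exp(1/4)<2$. Answer a query $\phi$ by $\langle\phi,\ell_0\rangle$ and apply Bessel's inequality.

(c) Let $Y$ be a sum of $q$ independent uniform variables on $[0,1]$. Its density $b$ is continuous, unimodal and at most 1. For integers $l\ne0$ and $0\le j<q$, every monomial of $Y^j$ misses a summand, so $\mathbb E[Y^j\exp(2\pi\mathrm i\,lY)]=0$. Hence the fractional part of $Y$ is uniform, and conditioning on it leaves the moments of order below $q$ unchanged.

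Write $qx_i=v_i+\rho_i$, and let $i_0=\min S$ and $t=(\sum_{i\in S}v_i)\bmod q$. As the reference law, take $\rho$ uniform on $[0,\frac12]^n$, $v$ uniform and $y$ standard normal, all independent. Give $x$ the density $q\,b(t+2\rho_{i_0})$ relative to this law.

Each conditional density of one regressor is supported on $q$ intervals. Its jumps at their ends total $4q$. Its variation inside them is zero for $i\ne i_0$ and at most $4q$ for $i=i_0$. Thus $\omega\le8q$.

Let $f_S$ be the interpolant (2), on the grid of spacing $1/(2q)$, of

$$\Phi(w)=\frac1q\Big[\Big(\sum_{i\in S}\lfloor w_i/2\rfloor\Big)\bmod q\ +\ (w_{i_0}\bmod2)\Big].$$

Its values lie in $[0,1]$, and its slopes are at most $2q$ in absolute value. On the support of $x$ we have $f_S=(t+2\rho_{i_0})/q$. Therefore $I_{i_0}=4$, and $f_S$ is distributed as $Y/q$, with $2\rho_{i_0}$ as the fractional part of $Y$.

Let $\ell_S$ be the density of $(x,y)$ relative to the reference law. Let $\bar\ell_S$ be its average over $v$, and let $\ell_0$ be its average over $(v,\rho)$, which does not depend on $S$. By (9) and the moment property of $Y$,

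$$\|\bar\ell_S-\ell_0\|^2\le\sum_{j\ge q}\frac1{j!}\le\frac2{q!}\le\frac{\tau^2}4 .$$

For fixed $(\rho,y)$, the function $\ell_S-\bar\ell_S$ is a combination of characters of $v\in\mathbb Z_q^n$ whose frequencies have support exactly $S$. These functions are therefore orthogonal for different $S$, and their squared norms are at most $\|\ell_S\|^2\le q\exp(1)$. The answer $\langle\phi,\ell_0\rangle$ fails only if $|\langle\phi,\ell_S-\bar\ell_S\rangle|>\tau/2$. By Bessel's inequality, this happens on at most $11q/\tau^2$ sets. ∎

**Remark 3.** After truncating $y^2$, averaging over $\xi$ and rescaling, Step 2 of Algorithm 1 consists of statistical queries. With the other parameters fixed, there are $O(n^s)$ of them, and their tolerance does not depend on $n$. By (b), the exponent $s$ is optimal in the SQ model, and so is the exponent 2 for EHH networks. On the networks of (a), Algorithm 1 takes $\mathrm{poly}(r)\,n^2\log n$ operations, while correlational algorithms need on the order of $\tau^2\binom nr$ queries when $r\le n/4$.

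### 4.2 Hidden interactions

By Theorem 1, every important regressor leaves a trace in statistics of the output and at most two regressors. We now construct a network in which these traces say nothing about how the regressors are grouped.

Let $q=4^r$. By de Bruijn's theorem [20], there is a $q$-periodic sequence $\zeta(t)\in\{\pm1\}$ in which every sign pattern of length $2r$ starts exactly once per period. Put

$$G(t)=\zeta(t)+\zeta(t+1)+\dots+\zeta(t+r-1).$$

For a set $B$ of $r$ regressors, let $F_B$ be the EHH network (3) built from this $G$.

**Lemma 7.** *Let $x$ be uniform. Given the fractional parts $\rho$, the value $F_B$ depends on $v$ only through $t=(\sum_{i\in B}v_i)\bmod q$. Given $\rho$ and all but one of the $v_i$ with $i\in B$, it has the law of*

$$\sum_{i\in B}\big((1-\rho_i)\zeta_i+\rho_i\zeta_i'\big),\tag{10}$$

*where the $\zeta_i,\zeta_i'$ are independent uniform signs.*

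*Proof.* We have $G(t+a)-G(t+a-1)=\zeta(t+r+a-1)-\zeta(t+a-1)$, so (3) becomes

$$F_B=\sum_{a=1}^r\Big((1-\rho_{(a)})\,\zeta(t+a-1)+\rho_{(a)}\,\zeta(t+r+a-1)\Big).$$

Under the stated conditioning, $t$ is uniform modulo $q$. The $2r$ consecutive signs in this sum are then independent and uniform. ∎

In particular, $F_B$ integrates to zero along each regressor in $B$. It is a pure interaction of order $r$, and the functions $F_B$ for different $B$ are orthogonal. Yet its conditional law (10) is that of a sum of independent contributions, one from each regressor.

Let $n=mr$. For a partition $\mathcal P$ of the regressors into $m$ blocks of size $r$, define

$$f_{\mathcal P}=\frac1{2\sqrt n}\sum_{B\in\mathcal P}F_B .$$

This is an EHH network of order $r$ with $k=n$. Its number of neurons and its weight bound $V$ are at most $2^{O(r^2)}n$. By (10), $\|f_{\mathcal P}\|^2=1/6$, so the signal-to-noise ratio is constant. Two regressors interact exactly when they share a block.

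**Theorem 4.** *Let $r\ge3$ and $m\ge2$, let $x$ be uniform, and let $\mathcal P$ be uniformly random. Consider either of two tasks: naming two regressors that interact in $f_{\mathcal P}$, or returning a function $g$ with $\|g-f_{\mathcal P}\|^2\le\frac12\|f_{\mathcal P}\|^2$. An SQ algorithm making $Q$ queries of tolerance $\tau$ can be answered so that it succeeds with probability at most*

$$\frac1m+\frac Q\tau\big(2m^{2-r}+2^{1-m}\big)^{1/2}.$$

*Proof.* *A common reference.* Given $\rho$, the blocks are independent. By Lemma 7, $f_{\mathcal P}$ then has the law of

$$\frac1{2\sqrt n}\sum_{i=1}^n\big((1-\rho_i)\zeta_i+\rho_i\zeta_i'\big),$$

which does not depend on $\mathcal P$. The squared coefficients sum to at most $1/4$. Even moments of a sum of independent signs are at most those of the corresponding Gaussian sum, so

$$\frac{\mathbb Ef_{\mathcal P}^{2j}}{j!}\le\frac{(2j-1)!!}{4^j\,j!}\le2^{-j}.\tag{11}$$

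Let $\ell_{\mathcal P}$ be the density (9), and let $\ell_0(\rho,y)$ be its average over $v$. Then $\ell_0$ is the same for all partitions. With $D_{\mathcal P}=\ell_{\mathcal P}-\ell_0$, formula (9) gives

$$\langle D_{\mathcal P},D_{\mathcal P'}\rangle=\sum_{j\ge1}\frac1{j!}\,\mathbb E\operatorname{Cov}\big(f_{\mathcal P}^j,f_{\mathcal P'}^j\mid\rho\big).\tag{12}$$

By (11) and the Cauchy–Schwarz inequality, the $j$-th term has absolute value at most $2^{-j}$.

*Near orthogonality.* Call $\mathcal P$ and $\mathcal P'$ *linked* if some nonempty proper set of regressors is a union of blocks of both. Given $\rho$, the function $f_{\mathcal P}^j$ is a combination of characters of $v\in\mathbb Z_q^n$. The support of each frequency is a union of at most $j$ blocks of $\mathcal P$. If the partitions are not linked and $j<m$, no nonzero frequency occurs in both $f_{\mathcal P}^j$ and $f_{\mathcal P'}^j$, so the $j$-th term of (12) vanishes. Thus (12) has absolute value at most $2^{1-m}$ for unlinked partitions, and at most 1 always.

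By taking complements, linked partitions have a common union of $j\le m/2$ blocks. Since $\binom{mr}{jr}\ge\binom mj^r$, two independent partitions are linked with probability at most

$$\sum_{1\le j\le m/2}\frac{\binom mj^2}{\binom{mr}{jr}}\le m^{2-r}\sum_{1\le j\le m/2}\frac m{\binom mj}\le2m^{2-r}.$$

The last step uses $m/\binom mj\le2/(m-1)$ for $2\le j\le m/2$. Consequently

$$\mathbb E\,|\langle D_{\mathcal P},D_{\mathcal P'}\rangle|\le\gamma,\qquad\gamma=2m^{2-r}+2^{1-m}.$$

*The answer rule.* Answer a query $\phi$ by $\langle\phi,\ell_0\rangle$. Let $\chi_{\mathcal P}$ be the sign of the error $\langle\phi,D_{\mathcal P}\rangle$. Since $\|\phi\|\le1$,

$$\mathbb E\,|\langle\phi,D_{\mathcal P}\rangle|=\big\langle\phi,\mathbb E[\chi_{\mathcal P}D_{\mathcal P}]\big\rangle\le\big\|\mathbb E[\chi_{\mathcal P}D_{\mathcal P}]\big\|\le\sqrt\gamma .$$

By Markov's inequality, the rule fails with probability at most $\sqrt\gamma/\tau$.

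*Outputs independent of $\mathcal P$.* By Lemma 2, it remains to bound the success probability of a fixed output. A fixed pair shares a block with probability $(r-1)/(n-1)\le1/m$.

A fixed function $g$ succeeds only if it is nonzero and its projection on the span of $\{F_B:B\in\mathcal P\}$ has squared norm at least $\|g\|^2/2$. The $F_B$ are orthogonal, and each $B$ is a block with probability $m/\binom nr$. By Bessel's and Markov's inequalities, $g$ succeeds with probability at most $2m/\binom nr\le2m^{1-r}\le1/m$. ∎

**Remark 4.** For fixed $r$ and large $n$, success with probability $1/2$ requires $Q/\tau=\Omega(k^{r/2-1})$. The growth $k^{\Theta(r)}$ in Theorem 2 is therefore unavoidable for SQ algorithms. For $r$ of order $\sqrt{\log n}$, the networks have polynomial size and weights, and the required $Q/\tau$ is $n^{\Omega(\sqrt{\log n})}$.

## 5 Nonlinear dynamic system identification

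For a finite impulse response system driven by uniform white input, with independent and identically distributed noise, disjoint windows of one record give independent samples. Theorems 1 and 2 then apply directly. Output feedback is harder, because the regressor law depends on the unknown system, and Theorem 3(c) shows that an unknown law can defeat regressor selection.

An EHH neuron vanishes whenever one of its regressors is zero. In a run started from rest, the neurons therefore switch on in the order of their longest lags. At each time, the regressor law is determined by neurons that could already be identified.

Consider the NARX system

$$y(t)=f(\varphi(t))+e(t),\qquad\varphi(t)=[y(t-1),\dots,y(t-n_b),u(t),\dots,u(t-n_a)]^T,$$

with $y(t)=u(t)=0$ for $t\le0$. Let $n=n_a+n_b+1$ and $T=\max\{n_a,n_b\}+1$. For $1\le t\le T$ put

$$X_t=(y(1),\dots,y(t-1),u(1),\dots,u(t)).$$

Then $f(\varphi(t))=f_t(X_t)$, where $f_t$ consists of the constant and the neurons all of whose regressors have positive time indices. In particular, $f_T$ is the whole network.

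**Assumption 2.**

- **(i)** $f$ is an EHH network whose bounds $k,r,V$ and $q$ candidate offsets per regressor are known.
- **(ii)** The inputs are independent and uniform on $[0,1]$. The noise terms are independent of each other and of the inputs, with mean zero and fourth moment at most $V^4$. They have a known common density $p_e$ whose logarithm is $\lambda$-Lipschitz on $\mathbb R$, as for Laplace or logistic noise.
- **(iii)** For each $t\le T$, every relevant regressor of $f_t$ has importance at least $\varepsilon\in(0,1)$ under the law of $X_t$.

**Theorem 5.** *Under Assumption 2, there is a polynomial $\Pi$ in $k,q,V,\lambda,1/\varepsilon$ with the following property. From $\Pi\log(2n/\delta)$ independent runs of length $T$, and in*

$$(n^3+nP_k)\,\Pi\log(2n/\delta)$$

*operations and evaluations of $p_e$, one finds exactly the relevant regressors of $f$, and an EHH network within $\varepsilon$ of $f$ in $L_2$ of the law of $\varphi(T)$. The probability of success is at least $1-\delta$.*

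*Proof.* *The regressor law.* On the set where all inputs lie in $[0,1]$, the density of $X_t$ is

$$p(X_t)=\prod_{j<t}p_e\big(y(j)-f_j(X_j)\big).\tag{13}$$

One coordinate enters at most $k+1$ factors: its own, and one for each relevant lag. Hence $\log p$ is $\Lambda$-Lipschitz in each coordinate, with $\Lambda=\lambda(1+kV)$.

The conditional density of an output has total variation at most $\Lambda$. That of an input has variation at most $\Lambda$ inside $[0,1]$ and is bounded by $1+\Lambda$. So the pair $(X_t,y(t)/V)$ satisfies Assumption 1 with $s=2$, $L=1$, $K=6kq^2$ and $\omega=2+3\Lambda$, except that $p$ is unknown.

Choose $h$ for the accuracy $\varepsilon/(3V^2)$. Then $h\Lambda<\ln2$, so the set $\mathcal G$ is known. It is the whole support for an output coordinate, and the part where $h\le x_i\le1-h$ for an input coordinate.

*Approximate weights.* Suppose that, for every $j<t$, we have a network $\hat f_j$ on the relevant regressors of $f_j$, with weight bound $V$ and $\|\hat f_j-f_j\|\le\eta$. Define $\hat W$ by substituting these networks in (13). The same Lipschitz bound gives $\hat W\le2$.

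Put $d_j=\hat f_j-f_j$. Both weights vanish when $x'\notin\mathcal G$, and otherwise

$$|\hat W-W|\le2|\log\hat W-\log W|\le2\lambda\sum_j\big(|d_j(x)|+|d_j(x')|\big).$$

The sum runs over the at most $k+1$ factors containing the shifted coordinate. For fixed $\xi$, the density of $x'$ on $\mathcal G$ is at most $2p$. Thus $\mathbb E|\hat W-W|\le6\lambda(k+1)\eta$, and (8) holds for

$$\eta=\min\Big\{\varepsilon,\ \frac{\Gamma h^3}{180\lambda(k+1)}\Big\}.$$

*The procedure.* Divide the runs into two batches. For $t=1,\dots,T$, apply Algorithm 1 with the weights $\hat W$ to the first batch. Keep the regressors whose estimated importance, in the original scale, exceeds $\varepsilon/2$, and stop with failure if there are more than $k$. Then apply Lemma 6 to the second batch, with accuracy $\eta$ and all neurons of order at most $r$ on the kept regressors. This produces $\hat f_t$.

For the analysis, first run all $T$ regressions with the true sets of relevant regressors. With probability at least $1-\delta/2$, all have error at most $\eta$. The weights built from them are independent of the first batch and satisfy (8). By Theorem 1 and a union bound, all $T$ selections made with these weights are then exact, with probability at least $1-\delta/2$.

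On these two events, induction on $t$ shows that the actual procedure performs the same computations. The accuracy $\eta$ is the same at every stage, so errors do not accumulate. Each stage has fewer than $2n$ coordinates, and $T\le n$, which gives the running time. ∎

## 6 Conclusions

### 6.1 Conclusions

The two kinds of insight offered by an EHH network have different costs. Under a known regressor density with conditionals of bounded variation, and noise of constant variance with a bounded fourth moment, all importances can be found in nearly quadratic time without training. This holds for all weights and every interaction order, because each hinge of the network compares at most two regressors. In the SQ model, correlational methods cannot do the same, and HH models with oblique hinges do not allow it. Finding the interactions costs $k^{\Omega(r)}$ in that model, even when the relevant regressors are known.

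### 6.2 Future work

The polynomial in Theorem 1 has a high degree, and no numerical study is offered here. A practical version will need a sharper variance analysis. The lower bounds concern SQ algorithms only. Theorem 5 requires restarts and a lower bound on the importances, and it remains open whether the regressors of every EHH NARX system can be selected efficiently from a single stationary record.
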